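# Blind Samples in Weighted ℓ₁ RLS Recovery: Fundamental Limits of Tuning

Claude

*Autonomous unpublished manuscript*

**Abstract**—Regularized least squares (RLS) with an asymmetric penalty is usually tuned by picking one best set of weights. We ask what can be gained by combining many tunings. We consider weighted ℓ₁ penalties and real measuring matrices whose Gram matrix has Haar eigenvectors and non-zero eigenvalues bounded away from zero and infinity. Suppose that the compression ratio is below the threshold of the best single tuning, and that the weight profiles come from a family with bounded weight ratios and metric entropy $O(\epsilon^{-q})$, $q<4/3$. We prove that a positive fraction of the non-zero samples is then set to zero by all tunings at once. This holds for any fixed number of profiles and all regularization factors above any fixed positive level. The fraction does not depend on that number, that level or the noise variance, so no sample-wise combination of the outputs moves the threshold. An example shows that the exponent $4/3$ cannot be increased. For i.i.d. Gaussian matrices and fixed tunings, the distortion bound extends to rules that also use the residual correlations.

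## I. Introduction

A sparse signal $x\in\mathbb R^N$ is observed through

$$y=Ax+z, \tag{1}$$

where $A\in\mathbb R^{M\times N}$ and $z\sim\mathcal N(0,\sigma^2I_M)$. When the sparsity varies along the signal, a standard estimator is RLS with a weighted ℓ₁ penalty,

$$\hat x(\lambda,w)\in\arg\min_{v}\ \frac1{2\lambda}\|y-Av\|^2+\sum_{n=1}^N w_n|v_n|. \tag{2}$$

Bereyhi, Sedaghat and Müller [1] described asymmetric RLS schemes by a scalar decoupled system, derived with the replica method. They proposed to choose $\lambda$ and $\{w_n\}$ by minimizing the distortion of that system. For (2), the best choice recovers the signal at low noise when $M/N$ exceeds a weighted Donoho–Tanner threshold $\rho_\star$ [2]–[5].

This strategy keeps one solution and discards the others. The supports of different solutions are not nested, so a sample missed by one tuning may be found by another. One could therefore hope to pass $\rho_\star$ by voting among tunings, by extrapolating between them, or by giving each sample its own tuning.

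The lower bounds we know of do not rule this out. The closest are due to Su, Bogdan and Candès [6] and Wang et al. [7]. For Gaussian matrices with too few measurements, they show that LASSO misses a positive fraction of the support at each $\lambda$, but the missed set may change with $\lambda$. The convex barriers of Celentano and Montanari [8] and of Tan, Yang and Rush [9] also concern one estimator at a time. Koriyama et al. [10] determine the correlation between convex estimators under Gaussian measurements. A bound for arbitrarily many tunings requires uniform control of such correlations.

### Contributions

We work in the real-valued setting of Section II and use no replica assumption.

1. Below $\rho_\star$, a family of weight profiles with entropy exponent $q<4/3$ leaves a fixed fraction of the non-zero samples undetected, however large the fixed number of profiles used (Theorem 1). This covers all profiles with a given bound on the range and the total variation.
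2. The exponent is sharp. For i.i.d. signals, such a fraction exists for Hölder profiles of order above $3/4$, and not for order below $3/4$ (Theorem 2).
3. For i.i.d. Gaussian matrices, under the conditions of Theorem 1, the decoupled systems of all the tunings together carry no more information than one scalar Gaussian channel. Its noise variance stays positive as $\sigma\to0$ (Theorem 3).

## II. Problem Formulation

Let $M/N\to\rho\in(0,1)$ and $\sigma\ge0$, with $x$, $A$ and $z$ independent. We assume $\mathbf J=A^{\mathsf T}A=ODO^{\mathsf T}$, where $O$ is Haar orthogonal and independent of the diagonal matrix $D$. With probability tending to one (w.h.p.), $D$ has $M$ non-zero entries, all in a fixed interval $[d_-,d_+]\subset(0,\infty)$. The empirical law of the $N$ eigenvalues converges in probability to the law of a variable $d$, so $\Pr\{d=0\}=1-\rho$. Gaussian and Haar row-orthogonal matrices are examples.

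### A. Signal Model

A *profile* is a measurable function on $[0,1]$. Its $n$-th value is its mean over $((n-1)/N,n/N]$.

Split $[0,1]$ into intervals $I_1,\dots,I_J$ of positive length, and define the block index $j(n)$ by $n/N\in I_{j(n)}$. The samples are independent, with

$$x_n\sim\mu_n\,p_{j(n)}+(1-\mu_n)\,\delta_0 .$$

The sparsity profile $\mu$ takes values in a compact subset of $(0,1)$. Each $p_j$ has finite moments and no atom at zero. We write $(T,X)$ for the empirical limit of $(n/N,x_n)$, and $g$ for a standard normal variable. The variables $(T,X)$, $g$ and $d$ are independent.

### B. Asymmetric RLS Recovery

A *tuning* is a factor $\lambda>0$ together with a weight profile $w:[0,1]\to[1,W]$, where $W$ is fixed. The residual correlation

$$s(\lambda,w)=A^{\mathsf T}(y-A\hat x)/\lambda \tag{3}$$

is the same for all minimizers of (2), and $|s_n|<w_n$ forces $\hat x_n=0$. A sample is *blind* for a set of tunings if every minimizer for every one of them sets it to zero.

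The single-tuning threshold is

$$\rho_\star=\int_0^1\psi(\mu(t))\,dt,\qquad \psi(\mu)=\min_{k\ge0}\big\{\mu(1+k^2)+(1-\mu)\,\mathbb E(|g|-k)_+^2\big\}. \tag{4}$$

A family $\mathcal W$ of weight profiles has *entropy exponent* $q>0$ if its covering numbers in $L^2[0,1]$ satisfy

$$\log\mathcal N(\mathcal W,\epsilon)\le C_{\mathcal W}\,\epsilon^{-q},\qquad 0<\epsilon\le1. \tag{5}$$

*Example.* Profiles of total variation at most $V$ have $q=1$. For suitable $V$, they include all monotone profiles and all profiles that are constant on the blocks. For $0<\nu\le1$, the Hölder family

$$\mathcal H_\nu=\{w:[0,1]\to[1,2]\ :\ |w(t)-w(t')|\le|t-t'|^\nu\}$$

has $q=1/\nu$. See [11, Theorems 2.7.1 and 2.7.5].

We address two questions. (a) For $\rho<\rho_\star$, do blind non-zero samples persist as more and more tunings are used? (b) How rich must $\mathcal W$ be to remove them?

Unless stated otherwise, positive constants $c,C,\theta_0,\kappa_0,\kappa_1$ depend only on $\rho$, $d_\pm$, the law of $(T,X)$, $W$, $C_{\mathcal W}$ and $q$. They do not depend on $\sigma$, on the tunings or on their number.

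## III. Asymptotics via State Evolution

### A. The Decoupled System

We use the parametrization of vector approximate message passing [12]. Fix a tuning and let $\operatorname{clip}(y;t)=\max\{-t,\min\{t,y\}\}$. For $\theta,\gamma>0$, put

$$\alpha=\mathbb E\frac d{d+\gamma}\in(0,\rho),\qquad \tau=\lambda\frac{1-\alpha}{\gamma\alpha},\qquad \kappa=\frac\tau\theta, \tag{6}$$

$$m(d)=1-\frac{d}{\alpha(d+\gamma)},\quad b(d)=\frac\sigma\theta\,\frac{\sqrt d}{\alpha(d+\gamma)},\quad f(g)=g-\frac{\operatorname{clip}(X/\theta+g;\kappa w(T))}{1-\alpha}. \tag{7}$$

The fixed-point equations for $(\theta,\gamma)$ are

$$\Pr\{|X/\theta+g|>\kappa w(T)\}=\alpha, \tag{8a}$$

$$\mathbb Eb^2+\mathbb Em^2\ \mathbb Ef(g)^2=1. \tag{8b}$$

We record four elementary facts.

*First*, $\mathbb Em=0$ and $m(0)=1$. Applying Jensen's inequality on $\{d>0\}$ to any linear combination of such functions gives

$$\mathbb E\Big(\sum_k a_km_k(d)\Big)^2\ge\frac{1-\rho}\rho\Big(\sum_ka_k\Big)^2. \tag{9}$$

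*Second*, with $\upsilon=1/(1+\gamma)$, the function $1-m$ equals $d/(\upsilon d+1-\upsilon)$ divided by its mean. Hence $m$ and $1/(1-\alpha)$ are bounded and Lipschitz in $\upsilon\in(0,1)$, uniformly over the support of $d$.

*Third*, (8a) implies $\Pr\{|g|>\kappa W\}<\rho$, so $\kappa\ge\kappa_0$. It also gives $\mathbb Egf=\mathbb Ef'=0$ and $\mathbb Ef'^2=\alpha/(1-\alpha)$. Therefore

$$\beta:=\mathbb Em^2\ \mathbb Ef'^2=\frac{\operatorname{Var}(d/(d+\gamma))}{\alpha(1-\alpha)}<1, \tag{10}$$

and $\beta\to1$ as $\gamma\to0$.

*Fourth*, let $g,\tilde g$ be standard normal with correlation $r$, and define

$$G(r)=\mathbb Eb^2+\mathbb Em^2\ \mathbb E[f(g)f(\tilde g)]-r.$$

Let $P(r)$ be the probability that exactly one of $|X/\theta+g|$ and $|X/\theta+\tilde g|$ exceeds $\kappa w(T)$. By Gaussian integration by parts, the derivative of $\mathbb E[f(g)f(\tilde g)]$ in $r$ is

$$\mathbb E[f'(g)f'(\tilde g)]=\mathbb Ef'^2-\frac{P(r)}{2(1-\alpha)^2}.$$

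At a solution of (8) we have $G(1)=0$, and so

$$G(r)=(1-\beta)(1-r)+\frac{\mathbb Em^2}{2(1-\alpha)^2}\int_r^1P(t)\,dt. \tag{11}$$

**Lemma 1.** Let $\rho<\rho_\star$. Every tuning admits a solution of (8). Every solution has $\theta\ge\theta_0$, and has $\kappa\le\kappa_1$ if $\beta>1/2$.

*Proof.* Suppose that (8a) holds and that the left side of (8b) is at most one. By (9), $\mathbb Ef^2\le\rho/(1-\rho)$. Since $\mathbb Egf=0$,

$$\rho\ \ge\ \mathbb E\big(\rho g+(1-\rho)f\big)^2=\mathbb E\big(g-a\operatorname{clip}(X/\theta+g;\kappa w(T))\big)^2,$$

where $a=(1-\rho)/(1-\alpha)\in[1-\rho,1]$. The right side is at least $\int_0^1R(\theta,t)\,dt$, with

$$R(\theta,t)=\inf_{a\in[1-\rho,1],\ k\ge0}\mathbb E\big[(g-a\operatorname{clip}(X/\theta+g;k))^2\mid T=t\big].$$

Take any sequence with $\theta\to0$ along which $(a,k)$ converges in $[1-\rho,1]\times[0,\infty]$. By Fatou's lemma, the lower limit of this conditional expectation is at least

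$$\mu(t)(1+a^2k^2)+(1-\mu(t))\,\mathbb E(|g|-ak)_+^2\ \ge\ \psi(\mu(t)).$$

A second use of Fatou's lemma gives $\liminf_{\theta\to0}\int R\,dt\ge\rho_\star>\rho$. Hence $\theta\ge\theta_0$.

If $\beta>1/2$, then $\alpha\ge c$ because $m$ is bounded. Since $\alpha\le\Pr\{|X|/\theta_0+|g|>\kappa\}$, we get $\kappa\le\kappa_1$.

For existence, note that $\lambda/\tau=1/\mathbb E[(d+\gamma)^{-1}]-\gamma$ increases strictly in $\gamma$ from $0$ to $\mathbb Ed$, while $\alpha$ decreases from $\rho$ to $0$. So (8a) has a unique root $\gamma(\theta)$, which is continuous in $\theta$. Along this curve, the left side of (8b) exceeds one for $\theta<\theta_0$.

As $\theta\to\infty$, the bound $\kappa\ge\kappa_0$ gives $\tau\to\infty$. Then $\gamma\to0$, $\alpha\to\rho$, $\mathbb Eb^2\to0$ and $\mathbb Em^2\to(1-\rho)/\rho$, and $\kappa$ stays bounded. Given $T$, every subsequential limit of $f$ is odd and nonlinear in $g$. For this limit the Gaussian Poincaré inequality is strict, so $\mathbb Ef^2<\mathbb Ef'^2=\rho/(1-\rho)$. Thus the left side of (8b) is eventually below one, and a solution exists by continuity. ∎

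### B. Joint Decoupling of Several Tunings

Empirical convergence below means convergence in probability in the Wasserstein-2 distance. An index $k$ marks the quantities of the $k$-th tuning.

**Proposition 1.** Fix $K$ tunings, each with a solution of (8). There is a centered Gaussian vector $\zeta\in\mathbb R^K$, independent of $(T,X)$, whose covariance $\Gamma$ has unit diagonal and satisfies

$$\Gamma_{kl}=\mathbb E[b_kb_l]+\mathbb E[m_km_l]\ \mathbb E[f_k(\zeta_k)f_l(\zeta_l)]. \tag{12}$$

For any choice of minimizers, $(n/N,x_n,(\hat x_{k,n},s_{k,n})_{k})$ converges empirically to $(T,X,(\hat X_k,S_k)_k)$, where

$$Y_k=X+\theta_k\zeta_k,\qquad S_k=\operatorname{clip}(Y_k/\tau_k;w_k(T)),\qquad \hat X_k=Y_k-\tau_kS_k. \tag{13}$$

The proof follows the method of Bayati and Montanari [13], which was carried over to Haar matrices in [14]. It uses the following known result.

**State evolution** ([12]; see [15], [16] for iterations with memory and for matrix-valued iterations). Let $\xi\sim\mathcal N(0,I_N)$, and let the side information $(a_n)$ converge empirically, with all moments, to $\mathsf a$. Let $O,D,\xi,(a_n)$ be independent. Take continuous $m_k,b_k$ with $\mathbb Em_k(d)=0$ and Lipschitz $f_k$ acting entrywise. Starting from vectors $h_k^0$ contained in the side information, iterate

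$$h_k^{i+1}=O\big[m_k(D)O^{\mathsf T}f_k(h_k^i,a)+b_k(D)\xi\big]. \tag{14}$$

Let $Z_k^0$ be the limit of $h_k^0$. Let $(Z_k^i)_{i\ge1}$ be centered Gaussian and independent of $\mathsf a$, with

$$\mathbb E[Z_k^{i+1}Z_l^{i'+1}]=\mathbb E[b_kb_l]+\mathbb E[m_km_l]\ \mathbb E[f_k(Z_k^i,\mathsf a)f_l(Z_l^{i'},\mathsf a)].$$

If $\mathbb Ef_k'(Z_k^i,\mathsf a)=0$ for all $k$ and $i\ge1$, then the side information and any finite set of iterates converge empirically to $\mathsf a$ and the corresponding $Z_k^i$.

Singular covariances cause no difficulty. A vector whose limit lies in the span of earlier ones can be replaced by that linear combination, which changes later iterates by $o(\sqrt N)$.

We also need a standard inequality of Kashin type.

**Lemma 2.** For $0<\epsilon<\rho/2$ there is $C_\epsilon$ such that, w.h.p., all $v\in\mathbb R^N$ and all index sets $\mathcal S$ with $|\mathcal S|\le(\rho-2\epsilon)N$ satisfy

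$$\|v\|\le C_\epsilon\big(\|Av\|+N^{-1/2}\|v_{\mathcal S^c}\|_1\big). \tag{15}$$

*Proof.* The kernel of $A$ is uniformly distributed. We may take it to be the kernel of a matrix $B$ with i.i.d. $\mathcal N(0,1/M)$ entries. Then w.h.p. $\|B\|\le C$ and $\|Av\|\ge c\|Bv\|$ for all $v$.

The unit vectors with at most $(\rho-\epsilon)N$ non-zero entries have an $(\eta/C)$-net of size at most $2^N(3C/\eta)^{(\rho-\epsilon)N}$. Each net point has $\Pr\{\|Bv\|\le2\eta\}\le(2\sqrt e\,\eta)^M$. For small $\eta$, a union bound gives $\|Av\|\ge c\eta\|v\|$ for all such sparse vectors.

For general $v$, apply this to its restriction to $\mathcal S$ and the $\lfloor\epsilon N\rfloor$ largest other entries. The remainder has norm at most $\|v_{\mathcal S^c}\|_1/\sqrt{\lfloor\epsilon N\rfloor}$. ∎

*Proof of Proposition 1.* Write $A^{\mathsf T}z=\sigma OD^{1/2}\xi$. Run (14) with the functions (7), starting from independent standard Gaussian vectors. By (8b) every $Z_k^i$ has variance one, and by (8a) the derivative condition holds.

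By (11), the correlations $r_i=\mathbb E[Z_k^iZ_k^{i+1}]$ satisfy $1-r_{i+1}\le\beta_k(1-r_i)$. So $Z_k^i$ converges in $L^2$ to a limit $\zeta_k$, and (12) follows.

Drop the index $k$ and put

$$u^i=\operatorname{clip}(x/\theta+h^i;\kappa w),\qquad v^i=x+\theta(h^i-u^i).$$

Then $u^i/\kappa$ is a subgradient of the penalty at $v^i$. Rearranging (14) shows that the objective in (2) has the subgradient

$$e^i:=\frac{u^i}\kappa-\frac{A^{\mathsf T}(y-Av^i)}\lambda=-\frac{\alpha\theta}\lambda(\mathbf J+\gamma I)(h^{i+1}-h^i)$$

at $v^i$. Thus $\|e^i\|/\sqrt N\to0$ when first $N$ and then $i$ tend to infinity.

Let $\mathcal S=\{n:|x_n/\theta+h_n^i|\ge\kappa(w_n-\eta)\}$. Since $\alpha<\rho$, there are $\eta,\epsilon>0$, independent of $i$, for which $|\mathcal S|\le(\rho-2\epsilon)N$ w.h.p. Outside $\mathcal S$ we have $v_n^i=0$ and $|u_n^i|/\kappa<w_n-\eta$. Comparing the objective at $\hat x$ and at $v^i$ gives, for $v=\hat x-v^i$,

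$$\frac1{2\lambda}\|Av\|^2+\eta\|v_{\mathcal S^c}\|_1\le\|e^i\|\,\|v\|.$$

Once $\|e^i\|/\sqrt N$ is small, (15) yields $\|v\|=O(\|e^i\|)$, uniformly in $i$. Hence also $\|s-u^i/\kappa\|=O(\|e^i\|)$. Letting $i\to\infty$ proves (13). ∎

### C. Distance Between Two Tunings

The contraction factor $\beta$ tends to one as $\gamma\to0$, so it gives no uniform control. The second term in (11) takes its place. This term comes from the kinks of the clipping function, and it is the source of the exponent $4/3$.

Put $\Delta_{kl}=(\mathbb E(\zeta_k-\zeta_l)^2)^{1/2}$ and $\omega_k=(1/\theta_k,\ \sigma/\theta_k,\ 1/(1+\gamma_k),\ 1/\kappa_k)$.

**Lemma 3.** Let $\rho<\rho_\star$. Then $\|\omega_k\|\le C$ and

$$\Delta_{kl}^3\le C\big(\|\omega_k-\omega_l\|^2+\|w_k-w_l\|_{L^2}^2\big). \tag{16}$$

If the two tunings share $\lambda,\theta,\gamma$ and $\beta>1/2$, then also

$$\Delta_{kl}^3\ge c\,\|w_k-w_l\|_{L^2}^2-C(1-\beta). \tag{17}$$

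*Proof.* The bound on $\omega_k$ follows from $\theta\ge\theta_0$, $\kappa\ge\kappa_0$ and $1\ge\mathbb Eb^2\ge\sigma^2/(\theta^2d_+)$.

*Bounds on $G$.* For $r\in[0,1]$, write $g=U+V$ and $\tilde g=U-V$, where $U,V$ are independent with variances $(1\pm r)/2$. A level $t$ separates $g$ from $\tilde g$ exactly when $|U-t|<|V|$. Hence $P(r)\le C\sqrt{1-r}$.

If $\beta>1/2$, then $\kappa w(T)\in[\kappa_0,\kappa_1W]$. The event $\{X=0,\ |U-\kappa w(T)|<|V|<\kappa_0\}$ then shows that $P(r)\ge c\sqrt{1-r}$. If $\beta\le1/2$, the first term of (11) is at least $(1-r)/2$. Since $G$ is nonincreasing, in both cases

$$G(r)\ge c(1-r)^{3/2}\ \text{ on }[-1,1],\qquad G(r)\le1-\beta+C(1-r)^{3/2}\ \text{ on }[0,1]. \tag{18}$$

*An identity.* Let $f_{k,i}(T,X)$ be the $i$-th coefficient of $f_k$ in the orthonormal Hermite basis, and set $r=\Gamma_{kl}=1-\Delta_{kl}^2/2$. By (12) and Mehler's formula,

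$$G_k(r)+G_l(r)=\mathbb E(b_k-b_l)^2+\sum_{i\ge0}r^i\,\mathbb E(m_kf_{k,i}-m_lf_{l,i})^2. \tag{19}$$

*Proof of (16).* The right side of (19) is at most

$$\mathbb E(b_k-b_l)^2+\mathbb E\big(m_kf_k(g)-m_lf_l(g)\big)^2.$$

The functions $b$, $m$ and $1/(1-\alpha)$ are bounded and Lipschitz in $\omega$. The clipping function is 1-Lipschitz in its first argument, and

$$|\operatorname{clip}(y;t)-\operatorname{clip}(y;t')|\le y^2\,|1/t-1/t'|.$$

Since $\mathbb E[(|X|/\theta_0+|g|)^4\mid T]\le C$, the variable $f(g)$ is bounded in $L^2$ and Lipschitz in $(\omega,w)$ as an element of $L^2$. Together with (18), this gives (16).

*Proof of (17).* If $r<1/2$, then $\Delta_{kl}>1$ and the claim is trivial. Otherwise keep only the term $i=1$ in (19). On $\{X=0\}$,

$$f_{k,1}=1-\Pr\{|g|\le\kappa w_k(T)\mid T\}/(1-\alpha).$$

As $\kappa\in[\kappa_0,\kappa_1]$, we have $|f_{k,1}-f_{l,1}|\ge c|w_k(T)-w_l(T)|$ there. Now use (9) and the upper bound in (18). ∎

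## IV. Fundamental Limits of Tuning

### A. Blind Samples Below the Threshold

**Theorem 1.** Let $\rho<\rho_\star$, and let $\mathcal W$ have entropy exponent $q<4/3$. Fix a block $j$, a value $x_\circ\in\{0\}\cup\operatorname{supp}p_j$ and $\delta>0$. There is $p>0$ such that the following holds w.h.p., for every fixed $\sigma\ge0$, $K\in\mathbb N$ and $\lambda_0>0$.

For all $w_1,\dots,w_K\in\mathcal W$ simultaneously, at least $pN$ samples in block $j$ satisfy $|x_n-x_\circ|<\delta$ and are blind for the tunings $[\lambda_0,\infty)\times\{w_1,\dots,w_K\}$.

Blind samples thus occur at every amplitude that the prior allows. The profiles may be chosen with full knowledge of $(x,A,z)$.

*Proof.* Steps 1 and 2 treat the decoupled system of an arbitrary finite set of tunings with profiles in $\mathcal W$. Step 3 returns to finite $N$.

*Step 1: all effective noises can be small together.* We use the chaining argument behind Talagrand's small-ball bound; see [17].

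Put $q'=3q/2<2$. By (5) and (16), the tunings have $2^{1-i}$-nets in the distance $\Delta$ of size at most $\exp(C2^{iq'})$, with a single point for $i=0$. Link each point of the $i$-th net to a nearest point of the previous net. Each $\zeta_k$ is then a finite sum with one increment from each level, and an increment at level $i$ has standard deviation at most $2^{2-i}$.

Choose $\epsilon>0$ with $2-2\epsilon>q'$, and put $a_0=(1-2^{-\epsilon})\kappa_0/4$. Require every increment at level $i$ to have modulus at most $a_02^{-i\epsilon}$. Šidák's inequality [18] states that, for centered jointly Gaussian variables, such constraints hold together with probability at least the product of their probabilities. Hence

$$\Pr\Big\{\max_k|\zeta_k|\le\frac{\kappa_0}4\Big\}\ge\prod_{i\ge0}\Pr\{|g|\le a_02^{i(1-\epsilon)-2}\}^{\exp(C2^{iq'})}=:p_0. \tag{20}$$

The choice of $\epsilon$ makes $p_0$ positive.

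*Step 2: the noises can cancel the sample.* We construct a shift $h$ with $h_k\approx x_\circ/\theta_k$ for all $k$, at a bounded cost in probability.

Let $\|h\|_\Gamma$ be the least $H$ such that $|a^{\mathsf T}h|\le H(a^{\mathsf T}\Gamma a)^{1/2}$ for all $a$. If it is finite, then $h=\Gamma a$ for some $a$. In that case the density

$$L_h=\exp\big(-a^{\mathsf T}\zeta-\|h\|_\Gamma^2/2\big)$$

turns the law of $\zeta$ into that of $\zeta-h$, and $\mathbb EL_h^2=\exp\|h\|_\Gamma^2$.

Let $F=(f_k(\zeta_k))_k$. By (9) and (12), $\Gamma\succeq\frac{1-\rho}\rho\mathbb E[FF^{\mathsf T}]$. For every square-integrable scalar $\Psi$, the Cauchy–Schwarz inequality therefore gives

$$\big\|\mathbb E[\Psi(\zeta-F)]\big\|_\Gamma\le C(\mathbb E\Psi^2)^{1/2}. \tag{21}$$

Put $B=|x_\circ|/\theta_0+\kappa_0$ and $c_1=(1-\rho)\Pr\{|B+g|\le\kappa_0\}$. We may decrease $\delta$ so that $\delta\le c_1\theta_0\kappa_0/16$. The event $\mathcal E=\{T\in I_j,\ |X-x_\circ|<\delta\}$ has positive probability. Starting from $h^0=0$, define

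$$h^{i+1}=h^i+(1-\rho)\,\mathbb E[L_{h^i}(\zeta-F)\mid\mathcal E].$$

By (21),

$$\|h^{i+1}\|_\Gamma\le\|h^i\|_\Gamma+C\Pr\{\mathcal E\}^{-1/2}\exp(\|h^i\|_\Gamma^2/2). \tag{22}$$

In coordinates, the recursion reads

$$h_k^{i+1}=h_k^i+\frac{1-\rho}{1-\alpha_k}\,\mathbb E\big[\operatorname{clip}(X/\theta_k-h_k^i+g;\ \kappa_kw_k(T))\mid\mathcal E\big].$$

Replacing $X$ by $x_\circ$ changes the last term by at most $\delta/\theta_0$. After this replacement, the term is an odd function of $e_k^i=x_\circ/\theta_k-h_k^i$, with slope in $[c_1,1]$ on $[-B,B]$. So $|e_k^{i+1}|\le(1-c_1)|e_k^i|+\delta/\theta_0$ whenever $|e_k^i|\le B$. By induction,

$$|e_k^i|\le(1-c_1)^i|x_\circ|/\theta_0+\kappa_0/16\le B.$$

After a number of steps that depends neither on $\sigma$ nor on the tunings, we obtain $h$ with $\max_k|x_\circ/\theta_k-h_k|\le\kappa_0/8$. By (22), $\|h\|_\Gamma\le H$, where $H$ is likewise independent of them.

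The box in (20) is symmetric, so the change of measure and $\cosh\ge1$ give

$$\Pr\{\max_k|\zeta_k+h_k|\le\kappa_0/4\}\ge e^{-H^2/2}p_0 .$$

This event is independent of $\mathcal E$. On their intersection, $|Y_k|/\theta_k<\kappa_0/2$ for all $k$. Consequently,

$$\Pr\big\{\mathcal E,\ \max_k|S_k|<1/2\big\}\ge\Pr\{\mathcal E\}\,e^{-H^2/2}p_0=:3p. \tag{23}$$

*Step 3: whole paths and data-dependent profiles.* In this step, $C'$ may also depend on $\sigma$ and $\lambda_0$. All estimates hold on one event of probability tending to one, uniformly in $\lambda\ge\lambda_0$ and $w\in\mathcal W$.

Comparing the objective at $\hat x$ and at zero gives $\|y-A\hat x\|\le\|y\|$ and $\|\hat x\|_1\le\|y\|^2/(2\lambda_0)$. By (15), $\|\hat x\|\le C'\sqrt N$. Adding the optimality inequalities for two profiles $w,w'$ gives

$$\|A(\hat x-\hat x')\|^2\le\lambda\sum_n|w_n-w_n'|\,|\hat x_n-\hat x_n'|,$$

and hence

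$$\|s(\lambda,w)-s(\lambda,w')\|^2\le C'N\|w-w'\|_{L^2}. \tag{24}$$

Next, $(y-A\hat x)/\lambda$ is the projection of $y/\lambda$ onto the convex set $\{v:|(A^{\mathsf T}v)_n|\le w_n\ \forall n\}$. So $s$ is $C'\sqrt N$-Lipschitz in $t=1/\lambda$. Divide $(0,1/\lambda_0]$ into $L$ equal cells, and let $o_n$ be the largest oscillation of $s_n$ within a cell. By Cauchy–Schwarz,

$$\sum_no_n^2\le\frac1{L\lambda_0}\int_0^{1/\lambda_0}\|\partial_ts\|^2dt\le\frac{C'N}L. \tag{25}$$

Choose $L$ and then $\epsilon$ so that $16KC'(1/L+L\epsilon)\le p$. Form a finite set of tunings from the right endpoints of the cells and an $\epsilon$-net of $\mathcal W$. By Proposition 1 and (23), w.h.p. at least $2pN$ samples in block $j$ have $|x_n-x_\circ|<\delta$ and $|s_n|<1/2$ for all these tunings.

Now take any $w_1,\dots,w_K$. Discard a sample if, for some $w_k$, either $o_n\ge1/4$ or the passage to the nearest net point changes $s_n$ by at least $1/4$ at an endpoint. By (24) and (25), at most $pN$ samples are discarded. The remaining ones have $|s_n(\lambda,w_k)|<1$ for all $\lambda\ge\lambda_0$ and all $k$, so they are blind. ∎

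**Corollary 1.** Let $\rho<\rho_\star$ and $q<4/3$. There is $D_0>0$, independent of $\sigma$, $K$ and $\lambda_0$, such that w.h.p. $\|\tilde x-x\|^2/N\ge D_0$ for every $\tilde x$ of either of the following kinds.

- Each $\tilde x_n$ is computed from $j(n)$ and the values $\{\hat x_n(\lambda,w_k):\lambda\ge\lambda_0,\ k\le K\}$ by a rule common to all samples.
- Each $\tilde x_n$ is a linear combination of these values, with coefficients that may differ between samples. In particular, each sample may select its own tuning.

The profiles $w_k\in\mathcal W$, the rule and the coefficients may all depend on $(x,A,z)$.

*Proof.* Fix $x_\circ\ne0$ in $\operatorname{supp}p_1$. Apply Theorem 1 in block 1 to $x_\circ$ and to $0$, with $\delta=|x_\circ|/4$, and let $p$ be the smaller constant. A rule of the first kind assigns one value to both groups of blind samples, whose true values differ by at least $|x_\circ|/2$. A rule of the second kind assigns zero to both. So $D_0=px_\circ^2/8$ works. ∎

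### B. Tightness of the Conditions

Above $\rho_\star$, one tuning suffices. This is known in substance [3]–[5], and we include the short argument for the present ensemble.

**Proposition 2.** If $\rho_\star<\rho<1$, there are a bounded profile $w\ge1$ and factors $\lambda(\sigma)$ for which the limiting mean square error of (2) is $O(\sigma^2)$ as $\sigma\downarrow0$.

*Proof.* Let $k(t)$ attain $\psi(\mu(t))$ in (4). It is bounded away from zero and infinity, and stationarity gives $\psi(\mu)=\mu+(1-\mu)\Pr\{|g|>k\}$.

Take $w\propto k$. For each $\theta$, choose $\tau$ so that $\kappa w=k$. As $\theta\to0$, both the left side of (8a) and $\mathbb E(\alpha g+(1-\alpha)f)^2$ tend to $\rho_\star<\rho$. For small $\theta$, (8a) therefore determines $\gamma$, and (6) determines $\lambda$.

Moreover $\mathbb Ef^2\to\rho_\star/(1-\rho_\star)$, so by (10) the product $\mathbb Em^2\,\mathbb Ef^2$ has a limit below one. Equation (8b) then defines $\sigma$ as a continuous function of $\theta$, with $\sigma/\theta$ tending to a positive limit. By Proposition 1, the error is $\theta^2(\rho_\star+o(1))$. ∎

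Theorem 1 applies to $\mathcal H_\nu$ for $\nu>3/4$. The next result shows that it fails for $\nu<3/4$, so $4/3$ cannot be replaced by a larger number.

**Theorem 2.** Let the samples be i.i.d., $\rho<\rho_\star$, $\sigma\ge0$ and $0<\nu<3/4$. For every $\epsilon>0$ there are $\lambda>0$ and finitely many $w_1,\dots,w_K\in\mathcal H_\nu$ such that, w.h.p., all but $\epsilon N$ samples satisfy

$$\min_k\hat x_n(\lambda,w_k)<x_n<\max_k\hat x_n(\lambda,w_k).$$

In particular, at most $\epsilon N$ samples are blind.

*Proof.* For a sign vector $e\in\{\pm1\}^L$, let

$$w_e(t)=\tfrac32+\tfrac18L^{-\nu}\,e_{\lceil Lt\rceil}\sin(2\pi Lt).$$

Its increments are at most $\min\{L^{1-\nu}|t-t'|,\,L^{-\nu}\}$, so $w_e\in\mathcal H_\nu$. By the Gilbert–Varshamov bound, there are $K\ge\exp(L/8)$ sign vectors with pairwise Hamming distance at least $L/4$. Their profiles satisfy $\|w_k-w_l\|_{L^2}^2\ge cL^{-2\nu}$ for $k\ne l$.

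All $w_k(T)$ have the same law and are independent of $X$. For a given $\lambda$, one solution of (8) therefore serves all of them. Since $\lambda/\tau\le\lambda/(\kappa_0\theta_0)$, letting $\lambda\to0$ forces $\gamma\to0$ and $\beta\to1$. For small enough $\lambda$, depending on $L$, Lemma 1 and (17) give

$$\kappa\le\kappa_1,\qquad \Delta_{kl}\ge cL^{-2\nu/3}\quad(k\ne l).$$

Sudakov's minoration [17] now yields

$$\mathbb E\max_k\zeta_k\ge c\min_{k\ne l}\Delta_{kl}\sqrt{\log K}\ge cL^{1/2-2\nu/3},$$

which diverges with $L$. The maximum has variance at most one. Hence, for large $L$, both $\max_k\zeta_k>2\kappa_1$ and $\min_k\zeta_k<-2\kappa_1$ hold with probability at least $1-\epsilon/2$.

By (13), $|\hat X_k-X-\theta\zeta_k|\le2\theta\kappa_1$. On this event, therefore, $\min_k\hat X_k<X<\max_k\hat X_k$. Proposition 1 completes the proof. ∎

## V. Example of Gaussian Measurements

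A decoder can also read the residual correlations (3). These reveal the decoupled observations $Y_k=\hat X_k+\tau_kS_k$ even at blind samples. For Gaussian matrices, this does not move the threshold either.

**Theorem 3.** Let $A$ have i.i.d. $\mathcal N(0,1/M)$ entries, let $\rho<\rho_\star$, and let $\mathcal W$ have entropy exponent $q<4/3$. There is $c_0>0$ with the following property. For every $\sigma\ge0$, every fixed finite set of tunings with profiles in $\mathcal W$, and every Lipschitz function $\varphi$, the estimate

$$\tilde x_n=\varphi\big(n/N,(\hat x_{k,n},s_{k,n})_k\big)$$

satisfies, in probability,

$$\lim_{N\to\infty}\frac1N\|\tilde x-x\|^2\ \ge\ \mathbb E\big(X-\mathbb E[X\mid T,X+\sqrt{c_0}\,g]\big)^2>0 .$$

*Proof.* The Marchenko–Pastur law gives $\gamma=(1-\alpha)(\rho-\alpha)/(\rho\alpha)$. By partial fractions, and by continuity when $\gamma_k=\gamma_l$,

$$\mathbb E[b_kb_l]=\frac{\sigma^2}{\theta_k\theta_l}\,\frac\rho{\rho-\alpha_k\alpha_l},\qquad \mathbb E[m_km_l]=\frac{(1-\alpha_k)(1-\alpha_l)}{\rho-\alpha_k\alpha_l}.$$

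We have $\hat X_k-X=\theta_k(\alpha_k\zeta_k+(1-\alpha_k)f_k(\zeta_k))$, and Stein's lemma gives $\mathbb E[\zeta_lf_k(\zeta_k)]=0$. So (12) becomes

$$\Sigma_{kl}:=\theta_k\theta_l\Gamma_{kl}=\sigma^2+\frac1\rho\,\mathbb E[(\hat X_k-X)(\hat X_l-X)].$$

Apply (23) with some $x_\circ\ne0$ and $\delta\le|x_\circ|/2$. On that event, every $\hat X_k$ vanishes and $|X|\ge|x_\circ|/2$. Hence

$$\Sigma\succeq c_0\mathbf 1\mathbf 1^{\mathsf T},\qquad c_0=\frac{3px_\circ^2}{4\rho}.$$

In law, we may thus write $Y_k=X+\sqrt{c_0}\,g+Z_k'$, with $Z'$ independent of $(T,X,g)$. No function of $T$ and $(Y_k)_k$ has smaller error than the conditional mean of $X$ given $T$ and $X+\sqrt{c_0}\,g$. Proposition 1 transfers this bound to $\tilde x$. ∎

## VI. Conclusions

For weighted ℓ₁ recovery with the real Haar ensembles considered here, the single-tuning strategy of [1] already attains the best threshold available to sample-wise combinations of RLS outputs, provided the profiles have bounded weight ratios and entropy exponent below $4/3$. The obstruction is a positive fraction of non-zero samples that all the tunings miss together. For larger exponents this obstruction can disappear, although Theorem 2 does not supply a decoder.

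The fraction $p$ obtained from the proof is very small, and we have not tried to optimize it. We leave open the borderline exponent $q=4/3$, complex-valued settings, and the extension of Theorem 3 to general spectra.
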